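# Ekeland's Variational Principle for Groups That Decide by Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group dynamics of Bao and Soubeyran, a change is adopted only if every member finds it worthwhile. We ask what remains of Ekeland's variational principle when the group votes instead. Consider finitely many agents whose dissatisfactions are convex and bounded below on a closed convex subset of a Hilbert space. Each agent's resistance to change is a multiple of the distance and bounds the variation of his dissatisfaction. Under a weighted majority rule without ties, we prove that from any position one move, approved at the worthwhile ratio $\lambda_0$, leads to a position that no majority wants to leave at the ratio $\lambda$, provided that $1/2<\lambda<1$ and $\lambda_0<2\lambda^2-1$. For every such rule without a dictator, both $1/2$ and $2\lambda^2-1$ are best possible, already in the plane.

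**Key words and phrases.** Variational principles, Variational rationality, Nonconvex ordering cones, Majority rule, Copositive matrices, Group dynamics.

**MSC.** 49J53, 90C29, 91B12.

## 1 Introduction

Ekeland's variational principle (abbr. EVP) [1] makes two assertions about one point: it can be reached from a given position by a move whose gain covers $\lambda$ times its cost, and it cannot be left by such a move. The variational rationality approach [2] reads this as the existence of a trap. Bao and Soubeyran [3] carried it over to groups by means of cone pseudo-quasimetrics, which give each agent his own resistance to change. Their group moves only when all its members agree. This makes the ordering cone convex and the relation "worthwhile to change" transitive.

Many groups vote instead. The ordering cone is then a union of orthants, and transitivity is lost. We ask: *how much resistance to change does a voting group need in order to have a trap, and at which ratio can it reach one?*

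Earlier work known to us concerns stability alone.

- i) Without resistance, majority rule rarely has a stable point [4]. For convex preferences in $\mathbb R^d$, one is guaranteed only when the quota exceeds the fraction $d/(d+1)$ of the voters [5]. A fixed cost of change can restore stability [6].
- ii) The closest geometric results concern voters located at points of $\mathbb R^d$. Erickson, Hurtado and Morin [7] proved centerpoint theorems for circular cones, tight in the plane. Aronov et al. [8] favor the status quo by multiplying distances to it by a factor $\beta$, and show that the critical factor in the plane is $\sqrt3/2$. Filtser and Filtser [9] obtained $0.557$ in all dimensions and conjectured $\sqrt3/2$.

Our main result, Theorem 3.4, has both conclusions of EVP. It holds for convex, Lipschitz, bounded below payoffs in any Hilbert space, without compactness, under any weighted majority rule without ties. The price of voting is that two ratios are needed: $\lambda\in(1/2,1)$ for leaving the trap and $\lambda_0<2\lambda^2-1$ for reaching it. Without a dictator and in dimension at least two, neither bound can be improved.

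The endpoint $1/2=\cos(\pi/3)$ corresponds to $\sqrt3/2=\sin(\pi/3)$ in [8, 9] and rests on the same geometric question. Our subject is what that question leaves out: the initial position, the curve $2\lambda^2-1$, and general convex payoffs.

Section 2 introduces voting cones and proves two matrix inequalities. Section 3 establishes the principle and its sharpness, and treats other voting rules. Section 4 returns to group dynamics.

## 2 Basic Definitions and Preliminaries

### 2.1 Voting cones

Let $J=\{1,\dots,n\}$ be the set of agents. A *weight* $\mu$ is a probability measure on $J$.

**Definition 2.1. (voting rules).** A VOTING RULE is a nonempty family $\mathcal W$ of nonempty subsets of $J$, closed under taking supersets. Its members are the WINNING COALITIONS.

(i) The rule is PROPER if any two winning coalitions meet.

(ii) It is a WEIGHTED MAJORITY RULE WITHOUT TIES if $\mathcal W=\{A\mid\mu(A)>1/2\}$ for a weight $\mu$ that never takes the value $1/2$. An agent of weight above $1/2$ is a DICTATOR.

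Simple majority is of type (ii) when $n$ is odd, and also when $n$ is even and one member has a casting vote.

**Definition 2.2. (voting cones).** The VOTING CONE of $\mathcal W$ is
$$\Theta=\{z\in\mathbb R^n\mid\{j\mid z_j\ge0\}\in\mathcal W\}.$$
We write $z\le_\Theta z'$ if $z'-z\in\Theta$. Unanimity gives $\Theta=\mathbb R^n_+$.

Throughout, $X$ is a nonempty closed convex subset of a real Hilbert space $H$, $f=(f_j)_{j\in J}:X\to\mathbb R^n$, and $q=(q_j)_{j\in J}$ is the $\mathbb R^n_+$-valued cone metric
$$q_j(x,y)=c_j\|x-y\|,\qquad c_j>0.$$
Asymmetric resistances are discussed in Section 4.

**Definition 2.3. (stationary traps).** A point $x_*\in X$ is a $\lambda$-STATIONARY TRAP if $f(x)+\lambda q(x_*,x)\not\le_\Theta f(x_*)$ for all $x\in X\setminus\{x_*\}$.

### 2.2 Admissible matrices

**Definition 2.4. (admissibility).** Let $A_1,\dots,A_m\subset J$. A symmetric $m\times m$ matrix $G$ is ADMISSIBLE if $G_{ii}\le1$ for all $i$, and $p^TGp\ge0$ for every $p\in\mathbb R^m_+$ such that the sets $A_i$ with $p_i>0$ have a common element.

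If the sets meet pairwise, testing with sums of two coordinate vectors shows that all entries of an admissible matrix are at least $-1$.

**Lemma 2.5. (intersecting coalitions).** *Suppose that the sets $A_i$ meet pairwise and $\mu(A_i)\ge\alpha>0$. Then $\nu^TG\nu\ge-(1-\alpha)$ for every admissible $G$ and every probability vector $\nu$.*

*Proof.* Let $p^j_i=\nu_i/\sqrt{\mu(A_i)}$ if $j\in A_i$, and $p^j_i=0$ otherwise. Put
$$K_{ik}=\frac{\mu(A_i\cap A_k)}{\sqrt{\mu(A_i)\mu(A_k)}}\le1.$$
Then $\sum_{i,k}\nu_i\nu_kK_{ik}G_{ik}=\sum_j\mu_j(p^j)^TGp^j\ge0$. By Jensen's inequality,
$$\sum_{i,k}\nu_i\nu_kK_{ik}=\sum_j\mu_j\Big(\sum_ip_i^j\Big)^2\ge\Big(\sum_i\nu_i\sqrt{\mu(A_i)}\Big)^2\ge\alpha.$$
Hence $\nu^TG\nu\ge\sum_{i,k}\nu_i\nu_k(1-K_{ik})G_{ik}\ge-(1-\alpha)$. □

For strict majorities the bound jumps from $-1/2$ to $-1/3$. The proof borrows two classical devices: minimal supports, as in Motzkin and Straus [10], and Ryser's passage from $QQ^T$ to $Q^TQ$ for square designs [11].

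**Lemma 2.6. (strict majorities).** *Suppose that $\mu(A_i)>1/2$ for all $i$. Then every admissible $G$ satisfies*
$$\nu^TG\nu\ge-\tfrac13\Big(\sum_i\nu_i\Big)^2\qquad\forall\nu\in\mathbb R^m_+.$$

*Proof.* Take a counterexample with $m$ minimal. Since two majorities meet, $m\ge3$.

*Step 1: at most $m$ agents are needed.* Minimize $\sum_jz_j$ subject to $z\ge0$ and $\sum_{j\in A_i}z_j\ge1$ for all $i$. The value is below $2$, and a basic optimal solution has at most $m$ nonzero coordinates. Normalize this solution, use it as the new weight, and delete the agents of weight zero. The sets $A_i$ remain strict majorities and $G$ remains admissible. We may thus assume $|J|\le m$.

*Step 2: an extremal pair.* Let $G$ be any admissible matrix whose quadratic form has minimum $-\gamma<-1/3$ on the probability simplex, attained at $\nu$. By minimality of $m$, the form is at least $-1/3$ on the relative boundary of the simplex. Hence all $\nu_i>0$ and $G\nu=-\gamma\mathbf 1$.

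If $h\ne0$ and $\sum_i h_i=0$, the form equals $-\gamma+t^2h^TGh$ at $\nu+th$. Following this line to the boundary gives
$$h^TGh>0.\tag{1}$$
Applied to differences of coordinate vectors, (1) shows that all entries of $G$ are at most $1$. They are also at least $-1$. By compactness, we can therefore choose $(G,\nu)$ minimizing $\nu^TG\nu$ over all admissible matrices and all probability vectors.

*Step 3: a decomposition with exactly $m$ terms.* Put $C_j=\{i\mid j\in A_i\}$. Let $\mathcal C$ be the convex cone generated by the matrices $bb^T$, where $b$ is a probability vector supported in some $C_j$. It is closed, because its generators form a compact subset of a hyperplane that misses the origin.

Our matrix $G$ minimizes the linear function $G'\mapsto\nu^TG'\nu$ on the dual cone $\mathcal C^*$ under the constraints $G'_{ii}\le1$. Slater's condition holds at $G'=0$. So there are multipliers $d_i\ge0$ with $d_i(1-G_{ii})=0$ such that
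$$M:=\nu\nu^T+\operatorname{diag}d\in\mathcal C^{**}=\mathcal C,\qquad\operatorname{tr}(GM)=0.$$

Write $M$ as a positive combination of generators $bb^T$. Each of them has $b^TGb=0$. If $b$ is supported in $C_j$, it thus minimizes the form among nonnegative vectors supported there, and
$$(Gb)_i\ge0\ \text{ for }i\in C_j,\qquad(Gb)_i=0\ \text{ if }b_i>0.\tag{2}$$
It follows that the diagonal of $GM$ vanishes, i.e., $G_{ii}d_i=\gamma\nu_i$. Hence $d_i>0$, $G_{ii}=1$ and $d_i=\gamma\nu_i$.

If two of these vectors $b,b'$ are supported in the same $C_j$, then (2) gives $(b-b')^TG(b-b')\le0$, so $b=b'$ by (1). There are therefore at most $|J|\le m$ distinct terms. Since $M$ is positive definite, there are exactly $m$. With $\ell=\gamma/(1+\gamma)\in(1/4,1)$ we obtain
$$\sum_{j=1}^m\pi_jb^j(b^j)^T=\ell\operatorname{diag}\nu+(1-\ell)\nu\nu^T,\qquad\pi_j>0.\tag{3}$$
Multiplying by $\mathbf 1$ gives $\sum_j\pi_jb^j=\nu$. Put $b_{ij}=b^j_i$ and $a_{ij}=\pi_jb_{ij}/\nu_i$, so that $\sum_ib_{ij}=\sum_ja_{ij}=1$.

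*Step 4: $a_{ij}\le1/2$ and $b_{ij}\le1/2$.* The matrix $(G+\gamma\mathbf 1\mathbf 1^T)/(1+\gamma)$ annihilates $\nu$, is positive semidefinite by (1), and has unit diagonal. So it is the Gram matrix of unit vectors $v_i$ with $\sum_i\nu_iv_i=0$.

Put $z_j=\sum_ib_{ij}v_i$. By (2), $\langle z_j,v_i\rangle=\ell$ whenever $b_{ij}>0$, and hence $\|z_j\|^2=\ell$. By the definition of $z_j$ and by (3),
$$\sum_ib_{ij}(v_i-z_j)=0,\qquad\sum_ja_{ij}(z_j-\ell v_i)=0.$$
The vectors that occur with positive coefficients all have length $\sqrt{1-\ell}$ in the first sum and $\sqrt{\ell-\ell^2}$ in the second. In a vanishing convex combination of vectors of equal positive length, no coefficient exceeds $1/2$.

*Step 5: the contradiction.* Put $Q_{ij}=\sqrt{a_{ij}b_{ij}}\in[0,1/2]$, $\xi_i=\sqrt{\nu_i}$ and $\eta_j=\sqrt{\pi_j}$. Then $Q\eta=\xi$ and $Q^T\xi=\eta$, and (3) gives
$$QQ^T=\ell I+(1-\ell)\xi\xi^T,\qquad QQ^TQ=\ell Q+(1-\ell)\xi\eta^T.$$
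The square matrix $Q$ is thus invertible. Multiplying the second identity by $Q^{-1}$ yields $Q^TQ=\ell I+(1-\ell)\eta\eta^T$.

Fix an entry $t=Q_{ij}>0$. In $(QQ^TQ)_{ij}=\sum_{k,l}Q_{il}Q_{kl}Q_{kj}$, keep only the terms with $k=i$ or $l=j$. This gives
$$\ell t+(1-\ell)\xi_i\eta_j\ge t\big[2\ell+(1-\ell)(\xi_i^2+\eta_j^2)-t^2\big].$$
Since $\xi_i^2+\eta_j^2\ge2\xi_i\eta_j$ and $\ell>1/4$, we get
$$\xi_i\eta_j(1-2t)\ge\frac{t(\ell-t^2)}{1-\ell}>\frac{t(1-4t^2)}3.$$
This excludes $t=1/2$, and division by $1-2t$ gives $3\xi_i\eta_j>t+2t^2$. Multiply by $t$ and sum over the positive entries. As $\xi^TQ\eta=1$,
$$3>S+2\sum_{i,j}Q_{ij}^3,\qquad S:=\sum_{i,j}Q_{ij}^2=1+(m-1)\ell\ge\frac{m+3}4.$$
The operator norm of $Q$ is $1$, so $\sum Q_{ij}\le m$. The Cauchy–Schwarz inequality then gives $\sum Q_{ij}^3\ge S^2/m$. Therefore
$$3>S\Big(1+\frac{2S}m\Big)\ge3+\frac{3(m-1)(m-3)}{8m}\ge3,$$
which is absurd. □

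## 3 Variational Principles for Voting Cones

We first prove a principle for an arbitrary rule, in which a condition on directions takes the place of transitivity. We then verify this condition for majorities.

**Definition 3.1. (winning directions).** Given vectors $(u_j)_{j\in J}$ in the closed unit ball of $H$ and $\kappa>0$, a vector $v\in H$ is $\kappa$-WINNING if $\{j\mid\langle u_j,v\rangle>\kappa\|v\|\}\in\mathcal W$.

**Theorem 3.2. (a version of EVP for voting cones).** *Let $\mathcal W$ be a voting rule, $\kappa>0$ and $\kappa_0\in\mathbb R$. Assume that*

- **(H1) (convexity and boundedness)** *each $f_j$ is convex and bounded below on $X$;*
- **(H2) (Lipschitz condition)** *$|f_j(x)-f_j(y)|\le q_j(x,y)$ for all $j\in J$ and $x,y\in X$;*
- **(H3) (sums of winning directions)** *for every choice of $(u_j)$ in the closed unit ball, each nonempty finite sum $w$ of $\kappa$-winning vectors is nonzero, and each winning coalition contains an agent $j$ with $\langle u_j,w\rangle\ge\kappa_0\|w\|$.*

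*Then, for all $\lambda>\kappa$, $\lambda_0<\kappa_0$ and $x_0\in X$, there is $x_*\in X$ such that*

(i) *the set $\{j\mid f_j(x_*)+\lambda_0q_j(x_0,x_*)\le f_j(x_0)\}$ meets every winning coalition;*

(ii) *$x_*$ is a $\lambda$-stationary trap.*

*Proof.* After dividing $f_j$ by $c_j$ and translating, we may assume $c_j=1$ and $x_0=0$. Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa+\varepsilon<\lambda$ and $(1+\varepsilon)\kappa_0>\lambda_0$. Define the convex $1$-Lipschitz functions
$$g_0(x)=\sqrt{1+\|x\|^2},\qquad g_j=\frac{f_j+\varepsilon g_0}{1+\varepsilon}\quad(j\in J).$$

*Step 1: a compact Pareto set.* For a probability vector $a=(a_0,\dots,a_n)$ put $g_a=\sum_ja_jg_j$. These functions are continuous, strictly convex, and coercive uniformly in $a$. Each has a unique minimizer $x(a)$ on $X$. As $g_a(x(a))\le\max_jg_j(0)$, all minimizers lie in one ball $\|x\|\le R$.

On this ball the Hessian of $g_0$ is at least $(1+R^2)^{-3/2}I$. Hence there is $\rho>0$ such that, for all $a,a'$,
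$$g_a(x(a'))-g_a(x(a))\ge\rho\|x(a)-x(a')\|^2.$$
Exchange $a$ and $a'$ and add the two inequalities. Since $g_a-g_{a'}$ is $\|a-a'\|_1$-Lipschitz, we get $2\rho\|x(a)-x(a')\|\le\|a-a'\|_1$. Thus the set $P$ of all points $x(a)$ is compact.

For $x\in X\setminus P$, let $y$ minimize $\max_{0\le j\le n}(g_j(\cdot)-g_j(x))$ on $X$, with value $\delta\le0$. By the separation theorem in $\mathbb R^{n+1}$, there is $a$ with $g_a\ge g_a(x)+\delta$ on $X$. Since $g_a(y)\le g_a(x)+\delta$, we have $y=x(a)\in P$. Moreover $\delta<0$, for otherwise $x=x(a)$.

*Step 2: a fixed point.* Suppose that no point satisfies both (i) and (ii). Consider the following properties of a pair $(x,y)\in X\times X$:

- (a) $g_j(y)+\kappa\|y-x\|<g_j(x)$ for all $j$ in some winning coalition;
- (b) $y=0$, and $g_j(x)+\kappa_0\|x\|>g_j(0)$ for all $j$ in some winning coalition;
- (c) $y\in P$, and $g_j(y)<g_j(x)$ for $j=0,\dots,n$.

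By the choice of $\varepsilon$, failure of (ii) at $x$ gives (a) for some $y$. Since also $g_0(x)\ge g_0(0)$, failure of (i) gives (b). By Step 1, every $x\notin P$ satisfies (c) for some $y$. For fixed $y$, each property defines a relatively open set of points $x$.

Cover $P$ by finitely many such sets of types (a) and (b). Let $K$ be the closed convex hull of $P$ and the corresponding points $y$. It is compact by Mazur's theorem. Adding sets of type (c), we obtain a finite open cover $(O_i)$ of $K$ with associated points $y_i\in K$.

Following Browder [12], take a continuous partition of unity $(\varphi_i)$ subordinate to this cover. By Schauder's theorem, the map $\sum_i\varphi_i(\cdot)y_i$ has a fixed point $x\in K$. From now on we keep only the indices with $\varphi_i(x)>0$.

*Step 3: linearization.* Each $g_j$ has the convex $1$-Lipschitz extension $\inf_{y\in X}(g_j(y)+\|\cdot-y\|)$ to $H$. Taking subgradients at $x$, we find $u_j$ with $\|u_j\|\le1$ and
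$$\langle u_j,y-x\rangle\ge g_j(x)-g_j(y)\qquad\forall y\in X,\ j\in J.\tag{4}$$
For indices of type (a), put $v_i=\varphi_i(x)(y_i-x)$. These vectors are $\kappa$-winning by (4). Let $\beta$ be the sum of the $\varphi_i(x)$ of type (b), and let $z$ be the sum of the $\varphi_i(x)(y_i-x)$ of type (c). The fixed point equation reads
$$\sum_iv_i+z=\beta x.$$
By (4), $\langle u_j,z\rangle\ge0$ for all $j\in J$. Since (c) implies $\|y_i\|<\|x\|$, we also have $\langle x,z\rangle\le0$, with strict inequality if type (c) occurs.

We claim that $\beta x$ is a nonempty sum of $\kappa$-winning vectors.

*Case 1: $z=0$.* Type (c) does not occur. If type (a) did not occur either, then $\beta=1$ and $x=0$, where (b) is false. The claim follows.

*Case 2: $z\ne0$.* Here $\sum_i\langle v_i,z\rangle\le-\|z\|^2$. So we can choose numbers $t_i$ with
$$\sum_it_i=1,\qquad0\le t_i\|z\|^2\le\max\{0,-\langle v_i,z\rangle\}.$$
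Then $\|v_i+t_iz\|\le\|v_i\|$, and $\langle u_j,v_i+t_iz\rangle\ge\langle u_j,v_i\rangle$ for all $j$. The vectors $v_i+t_iz$ are therefore $\kappa$-winning, and their sum is $\beta x$.

By (H3), $\beta x\ne0$, so type (b) occurs. Taking $y=0$ in (4) then gives $\langle u_j,x\rangle<\kappa_0\|x\|$ on a whole winning coalition. This contradicts (H3) for $w=\beta x$. □

The next result has a simple meaning for unit vectors $u_j$. If each of several directions has a majority within the angle $\theta<\pi/3$, then their sum has at least half of the weight within $2\theta$, however many directions are added.

**Proposition 3.3. (a sufficient condition for (H3)).** *Suppose that every winning coalition has weight above $1/2$. Then (H3) holds for every $\kappa\in(1/2,1)$ with $\kappa_0=2\kappa^2-1$.*

*Proof.* After scaling, $w=\sum_{i=1}^m\nu_iv_i$, where $\nu$ is a probability vector, $\|v_i\|=1$, and $\langle u_j,v_i\rangle>\kappa$ for $j\in A_i\in\mathcal W$. Put $L=\kappa^2$, $\sigma=\sqrt{1-L}$, and
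$$G_{ik}=\frac{\langle v_i,v_k\rangle-L}{1-L}.\tag{5}$$
This matrix is admissible. Indeed, if $j$ belongs to all $A_i$ with $p_i>0$, then
$$\Big\|\sum_i p_iv_i\Big\|\ge\Big\langle u_j,\sum_i p_iv_i\Big\rangle\ge\kappa\sum_i p_i.$$
Lemma 2.6 gives $\|w\|^2\ge(4L-1)/3>0$. Write $w=\tau\kappa e$ with $\|e\|=1$ and $\tau>0$.

Suppose that $\langle u_j,e\rangle<\kappa_0$ for all $j$ in a winning coalition $A_0$. For each $i\ge1$, take $j\in A_0\cap A_i$. Then
$$\kappa+\langle e,v_i\rangle<\|u_j+e\|<\sqrt{2+2\kappa_0}=2\kappa.$$
Averaging over $i$ gives $\tau<1$.

Now equip $H\times\mathbb R$ with the form $[(v,t),(v',t')]=\langle v,v'\rangle-tt'$, and put
$$N_0=-\frac{(e,\kappa_0)}{2\kappa\sigma},\qquad N_i=\frac{(v_i,\kappa)}\sigma\quad(i\ge1).$$
Since $1-\kappa_0^2=4\kappa^2\sigma^2$, we have $[N_i,N_i]=1$ for all $i\ge0$.

The matrix $([N_i,N_k])$ is admissible for $A_0,\dots,A_m$. To see this, let $(v,t)=\sum_i p_iN_i$ with $p\ge0$, and let $j$ belong to all $A_i$ with $p_i>0$. The affine function $u\mapsto\langle v,u\rangle-t$ is nonnegative at $u_j$. It is nonpositive at $\kappa_0e$, because $|\kappa_0|<\kappa$. So it vanishes somewhere in the unit ball, and $|t|\le\|v\|$, as required.

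Apply Lemma 2.6 with the coefficients $\tau/2,\nu_1,\dots,\nu_m$. The corresponding combination is
$$N=\frac\kappa\sigma\Big(\tau\Big(1-\frac1{4L}\Big)e,\ 1-\frac{\tau\kappa_0}{4L}\Big),$$
and the lemma says that
$$-[N,N]=\Big(1+\frac\tau2\Big)\frac{2L-\tau(3L-1)}{2(1-L)}\le\frac13\Big(1+\frac\tau2\Big)^2.$$
This simplifies to $(4L-1)(1-\tau)\le0$, contrary to $L>1/4$ and $\tau<1$. □

**Theorem 3.4. (EVP for majority rule).** *Let $\Theta$ be the cone of a weighted majority rule without ties, and assume (H1) and (H2). Let*
$$\tfrac12<\lambda<1,\qquad\lambda_0<2\lambda^2-1.$$
*Then for every $x_0\in X$ there is $x_*\in X$ such that*

(i) $f(x_*)+\lambda_0q(x_0,x_*)\le_\Theta f(x_0)$;

(ii) $f(x)+\lambda q(x_*,x)\not\le_\Theta f(x_*)$ *for all* $x\in X\setminus\{x_*\}$.

*If moreover $\lambda_0>0$ and $f_j(x_0)\le\inf_Xf_j+\varepsilon c_j$ for all $j$ in some winning coalition, then $\|x_*-x_0\|\le\varepsilon/\lambda_0$.*

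*Proof.* Choose $\kappa\in(1/2,\lambda)$ with $\lambda_0<2\kappa^2-1$, and apply Proposition 3.3 and Theorem 3.2. In the absence of ties, a set that meets every winning coalition is itself winning. This gives (i) and (ii). For the last assertion, use an agent who belongs both to the given coalition and to the one in (i). □

**Proposition 3.5. (sharpness).** *Let $\dim H\ge2$ and fix any weighted majority rule without ties and without a dictator. In each of the following cases there are a compact convex set $X$ and linear functions $f_j$ satisfying (H1) and (H2) with the stated property.*

(a) *If $0<\lambda\le1/2$, there is no $\lambda$-stationary trap.*

(b) *If $1/2<\lambda<1$ and $\lambda_0>2\lambda^2-1$, then for some $x_0$ no point satisfies both (i) and (ii) of Theorem 3.4.*

*Proof.* List the agents and find the one at whom the cumulative weight passes $1/2$. His predecessors, he himself, and his successors form three blocs, each of weight below $1/2$. Any two blocs win. We work in a plane, take $c_j=1$, and give each member of bloc $k$ the function $-\langle u_k,\cdot\rangle$ with $\|u_k\|=1$.

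(a) Let $u_1+u_2+u_3=0$ and let $X$ be the unit disc. From each point, a short step in one of the directions $-u_k$ stays in $X$. The two other blocs gain at the rate $1/2\ge\lambda$.

(b) Write $\lambda=\cos\theta$ and put
$$u_1=(1,0),\qquad u_{2,3}=(\cos2\theta,\pm\sin2\theta),\qquad v_\pm=(\cos\theta,\pm\sin\theta).$$
Let $X=\{sv_++tv_-\mid s,t\in[0,1]\}$ and $x_0=0$. Along each of $v_+$ and $v_-$, two blocs gain at the rate $\lambda$. So the only possible trap is $v_++v_-=(2\lambda,0)$. In the move from $0$ to this point, blocs 2 and 3 gain at the rate $\cos2\theta=2\lambda^2-1<\lambda_0$. Hence (i) fails there. □

**Corollary 3.6. (other voting rules).** *Assume (H1) and (H2). Let $\mathcal W$ be proper, and let every winning coalition have weight at least $\alpha\in(0,1)$. Then a $\lambda$-stationary trap exists whenever*
$$\lambda>\sqrt{\frac{1-\alpha}{2-\alpha}}.$$
*For $\alpha=2/m$ with an integer $m\ge3$, there is such a group in $\mathbb R^{m-1}$ with no trap when equality holds.*

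*Proof.* Choose $\kappa<\min\{1,\lambda\}$ above the stated bound. Lemma 2.5, applied to the matrix (5), gives $\|w\|^2\ge(2-\alpha)\kappa^2-(1-\alpha)>0$. So (H3) holds with $\kappa_0=-1$, and Theorem 3.2 applies.

For the example, let the agents be the two-element subsets of $\{1,\dots,m\}$, with equal weights. A coalition wins if, for some $i$, it includes all pairs containing $i$. This rule is proper, and winning coalitions have weight at least $2/m$.

Let $X$ be the unit ball of $\mathbb R^{m-1}$ and $v_1,\dots,v_m$ the vertices of an inscribed regular simplex. Put $f_{\{i,k\}}=-\langle v_i+v_k,\cdot\rangle/\|v_i+v_k\|$. From each point, a short step along some $v_i$ stays in $X$. All pairs containing $i$ then gain at the rate $\sqrt{(m-2)/(2m-2)}$, which is the stated bound. □

**Remark 3.7.** (a) *Ties matter.* For $m=4$ the last example has six agents and four winning triples. It stays proper if all coalitions of at least four agents are declared winning. The result is simple majority with a table for breaking ties, and it has no trap at $\lambda=1/\sqrt3$. By Corollary 3.6, no proper way of breaking ties does worse. With a casting vote, the threshold is $1/2$.

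(b) *Convexity matters.* For $2k+1$ equal voters, the scalar EVP applied to $\sum_jf_j/c_j$ gives a stationary trap for $\lambda>k/(k+1)$. Without convexity this is optimal. Let $h:\mathbb R\to\mathbb R$ have period $2k+1$, slope $-k/(k+1)$ on $[0,k+1]$, and slope $1$ on $[k+1,2k+1]$. For $f_j(x)=h(x+j)$, a short step to the right always benefits $k+1$ agents at the rate $k/(k+1)$.

(c) *The common norm matters.* Take three equal voters and unit vectors $v_1+v_2+v_3=0$ in the plane. Give agent $j$ his own inner product, in which the two vectors $v_i$, $i\ne j$, have length one and form the angle $2\theta$. Let $q_j$ be the associated distance, and let $-f_j$ be the inner product with their unit bisector. Then the disc contains no trap for $\lambda\le\cos\theta$, and $\theta$ may be arbitrarily small.

## 4 An Application to Group Dynamics

In the benchmark model of [3], agent $j$ has the advantage to change $A^j(x,y)=f_j(x)-f_j(y)$ and an inconvenience to change $I^j(x,y)$, which is a pseudo-quasimetric. He finds a move worthwhile at the ratio $\lambda$ if $A^j(x,y)\ge\lambda I^j(x,y)$. We keep these notions and let the ratio vary between periods, as the general model of [3] allows. The group now adopts a move when a weighted majority, without ties or a dictator, finds it worthwhile.

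Take $I^j=q_j$, assume (H1) and (H2), and let $\dim H\ge2$. Theorem 3.4 and Proposition 3.5 give three regimes.

- i) If $\lambda\le1/2$, the group may have no resting position at all.
- ii) If $1/2<\lambda<1/\sqrt2$, a stationary trap always exists. However, every trap may be strictly worse than the initial position for a majority.
- iii) If $1/\sqrt2<\lambda<1$, some trap is also worthwhile to reach in one vote, at any prescribed positive ratio below $2\lambda^2-1$.

Under unanimity a single ratio serves both for reaching a trap and for staying in it. Under majority rule this cannot be guaranteed for any $\lambda\in(0,1)$. The example in Proposition 3.5(b) shows why: the group arrives at its trap through two worthwhile moves, carried by different majorities, although a majority would reject the direct move at the same ratio.

Asymmetric inconveniences are covered as well. Suppose that
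$$c_j\|x-y\|\le I^j(x,y)\le Bc_j\|x-y\|\qquad\forall j\in J,\ x,y\in X.$$
If $1/\sqrt2<\lambda<1$ and $0\le B\lambda_0<2\lambda^2-1$, then conclusions (i) and (ii) of Theorem 3.4 hold with $(I^j)_{j\in J}$ in place of $q$. It suffices to apply the theorem with $B\lambda_0$.

## 5 Conclusions

For convex, Lipschitz, bounded below payoffs in a Hilbert space, both conclusions of EVP survive the passage from unanimity to weighted majority without ties. The loss is measured by the sharp bounds $\lambda>1/2$ and $\lambda_0<2\lambda^2-1$, which depend neither on the dimension nor on the size of the group.

We have not decided the boundary case $\lambda_0=2\lambda^2-1$. Supermajorities also remain open. We expect stationary traps to exist for all $\lambda>1/k$ when winning requires more than the fraction $1-1/k$ of the weight, for each integer $k\ge3$.
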